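# Edgeworth expansions of every order for the slope of the concave majorant of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Grenander estimator of a decreasing density $f$ at a fixed point $t>0$ with $f(t)>0>f'(t)$. If $f$ has a Taylor expansion of order $k+1\ge2$ at $t$, we prove that the distribution of the standardized estimator has an expansion around Chernoff's distribution in powers of $n^{-1/3}$, with remainder $o(n^{-k/3})$ in total variation. The first correction is computed in terms of Airy functions and is never identically zero. If $f$ has five continuous derivatives near $t$, it follows that a suitably smoothed bootstrap is more accurate than the limit distribution.

## 1 Introduction

Let $F_n$ be the empirical distribution function of $n$ independent observations with a decreasing density $f$ on $(0,\infty)$, and let $\hat F_n$ be its least concave majorant. The left-derivative $\hat f_n$ of $\hat F_n$ is the Grenander estimator. Fix $t>0$ with $f(t)>0>f'(t)$, and put
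$$
c_1=\left(\frac{|f'(t)|}{2f(t)^2}\right)^{1/3},\qquad c_2=\left(\frac{4f(t)}{f'(t)^2}\right)^{1/3},\qquad T_n=\frac{n^{1/3}\{\hat f_n(t)-f(t)\}}{|4f(t)f'(t)|^{1/3}}. \tag{1.1}
$$
To first order, the concave majorant near $t$ is described by $Z(s)=W(s)-s^2$, where $W$ is two-sided Brownian motion. PRAKASA RAO (1969) showed that $T_n$ converges in distribution to the location of the maximum of $Z$. Extending WANG (1994), KULIKOV AND LOPUHAÄ (2006) showed under regularity conditions that the process $c_1n^{2/3}(\hat F_n-F_n)(t+c_2sn^{-1/3})$ converges to the difference between $Z$ and its concave majorant. The limit distribution function $\Phi$ of $T_n$ goes back to CHERNOFF (1964). According to GROENEBOOM (1989), see also DANIELS AND SKYRME (1985), it has density
$$
\phi(z)=\tfrac12g(z)g(-z),\qquad\text{where}\quad\int e^{iys}g(s)\,ds=\frac{2^{1/3}}{\mathrm{Ai}(i2^{-1/3}y)}. \tag{1.2}
$$

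Much less is known about the error of this description. The closest result is that of HAN AND KATO (2022), who give Berry–Esseen bounds of order $n^{-1/3}$, up to logarithmic factors, in isotonic regression. BANERJEE, DUROT AND SEN (2019) bound the bias in that model. KOSOROK (2008) and SEN, BANERJEE AND WOODROOFE (2010) prove consistency of smoothed bootstraps for $\hat f_n(t)$. To our knowledge, no correction term to Chernoff's approximation has been established. The Hungarian embedding, on which the process convergence rests, cannot provide one: its error on the local scale is $n^{-1/3}\log n$, which exceeds the term to be found.

In this paper we obtain the whole expansion. If $f(t+s)$ equals a polynomial up to $o(|s|^{k+1})$, with $k\ge1$, then
$$
P(T_n\le z)=\Phi(z)+\sum_{j=1}^kn^{-j/3}Q_j(z)+o(n^{-k/3}), \tag{1.3}
$$
and the corresponding statement holds uniformly over all Borel sets (Theorem 6.1). With
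$$
\rho=\frac{f(t)f''(t)}{f'(t)^2},\qquad w(z)=\tfrac12\{g'(z)g(-z)+g(z)g'(-z)\},
$$
where $f''(t)$ is read off from the Taylor polynomial, the first correction is
$$
Q_1(z)=c_1\left\{\frac{2-\rho}{12}\,w(z)-\frac\rho3z^2\phi(z)+\frac{2(\rho-1)}3\int_z^\infty y\phi(y)\,dy\right\}-\frac{\phi'(z)}{8c_1^2}. \tag{1.4}
$$

In Sections 2 and 3 we localize the concave majorant and replace the sample by a signed mixture of Poisson processes. The switching relation of GROENEBOOM (1985) then leads to the location of the maximum of a Poisson process with drift, which we expand in Section 4. Corrections to diffusion approximations usually require an analysis of overshoots, as in SIEGMUND (1979). We avoid this by describing both sides of the maximum through one process: the distance between the path and a line, run backwards in time, which reaches zero continuously. The first two terms are computed in Section 5. The expansion of $T_n$ and its consequences are obtained in Section 6.

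## 2 Localization of concave majorants

Throughout, $\varepsilon>0$ is small and $\ell=(\log\varepsilon)^2$. A quantity is *negligible* if it is $O(\varepsilon^K)$ for every $K$. Positive constants $c,C,K$ may change from line to line and may depend on the order of an expansion.

Let $N$ be the right-continuous counting function, with $N(0)=0$, of a point process on an interval $J\supset[-\ell,\ell]$. Write $\mathrm{CM}_I$ for the least concave majorant on $I$, and define
$$
X(s)=\varepsilon N(s)-s/\varepsilon,\qquad T(I)=\tfrac12[\mathrm{CM}_IX]'_l(0), \tag{2.1}
$$
where the subscript $l$ indicates the left-derivative. In this section $N$ is a Poisson process with intensity $\lambda=\varepsilon^{-2}(1+\varepsilon\mu)$, so that $X$ has drift $\mu$. We use the condition

(A) $\ |\mu(s)+2s|\le1$ for $|s|\le\ell$, $\ \mu(s)\le1-2\ell$ for $s>\ell$, and $\ \mu(s)\ge2\ell-1$ for $s<-\ell$.

The last part of the next lemma is a Poisson version of the localization lemma of KULIKOV AND LOPUHAÄ (2006).

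**Lemma 2.1** *Let $X_z(s)=X(s)-2zs$.*

1. *Let $b,d>0$ and $2|z|+b\le1/\varepsilon$. If $\mu\le2z-b$ to the right of $u$, then*
$$P\{X_z(s)\ge X_z(u)\text{ for some }s\ge u+d\}\le e^{-b^2d/8}.$$
*The same bound holds for $s\le u-d$ if $\mu\ge2z+b$ to the left of $u$.*
2. *Assume (A), $d\ge2$ and $|z|+d\le\ell$. With probability at least $1-2e^{-d^3/64}$, the maximum of $X_z$ on $J$ is attained, and only in $(-z-d,-z+d)$.*
3. *Assume (A) and $4\le d\le\ell$. With probability at least $1-4e^{-d^3/512}$, we have $T(J)=T([-d,d])$ and $|T(J)|\le d/2$.*

**Proof:** The first event in part 1 is preserved by adding points, so we may assume $\mu=2z-b$. Since $e^y-1-y\le y^2$ for $|y|\le1$, and $\varepsilon^2\lambda\le2$, the process
$$
\exp\left\{\tfrac b4\big(X_z(s)-X_z(u)\big)+\tfrac{b^2}8|s-u|\right\}
$$
is a supermartingale in $|s-u|$. The maximal inequality gives the bound. The second event is preserved by removing points, so the same argument applies with $\mu=2z+b$.

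For part 2, apply part 1 with $u=-z\pm d/2$, $b=d/2$ and distance $d/2$. For part 3, apply part 2 with $z=\pm d/2$ and radius $d/2$. Outside the exceptional event, $\mathrm{CM}_JX$ touches $X$ in $(-d,0)$ and in $(0,d)$, with supporting slopes $d$ and $-d$. Between two points of touch it coincides with the concave majorant on any subinterval containing them. ■

This yields a stability property without logarithmic loss.

**Lemma 2.2** *Suppose that $\mu_0$ and $\mu_1$ satisfy (A) on $J=[-\ell,\ell]$ and that $|\mu_1(s)-\mu_0(s)|\le\eta(1+|s|)^m$. Then the two laws of $T(J)$ are at total variation distance at most $C_m\eta$.*

**Proof:** Let $P_j$ correspond to the drift that equals $\mu_1$ on $[-j,j]$ and $\mu_0$ elsewhere. This drift satisfies (A). The density $\Lambda_j=dP_{j+1}/dP_j$ depends only on the points with $j<|s|\le j+1$. Since $|\mu_1-\mu_0|\le2$,
$$
E_j(\Lambda_j-1)^2=\exp\left\{\int_{j<|s|\le(j+1)\wedge\ell}\frac{(\mu_1-\mu_0)^2}{1+\varepsilon\mu_0}\right\}-1\le C\eta^2(2+j)^{2m}.
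$$
For $j\ge4$ and a Borel set $B$, independence gives
$$
(P_{j+1}-P_j)\{T(J)\in B\}=E_j(\Lambda_j-1)\left(1\{T(J)\in B\}-1\{T([-j,j])\in B\}\right).
$$
By Cauchy–Schwarz and Lemma 2.1 this is at most $C\eta(2+j)^me^{-cj^3}$ in absolute value. For $j<4$ the left hand side is at most $E_j|\Lambda_j-1|\le C\eta$. Summing over $j<\ell$ proves the lemma. ■

## 3 Poisson approximation

Replacing $n$ by a Poisson number would change the first correction. We therefore use a finite version of the classical Poisson–Charlier expansion (see BARBOUR (1987)). Define $\beta_j$ by
$$
(1+y/n)^ne^{-y}=\sum_{j\ge0}\beta_jy^j/j!.
$$
Expanding the logarithm shows that $\beta_j$ is a polynomial in $1/n$ containing only powers $n^{-i}$ with $i\ge j/2$. In particular $\beta_0=1$, $\beta_1=0$ and $\beta_2=-1/n$.

**Lemma 3.1** *Let $I$ be an interval with $\pi=\int_If\le1/4$. Let $\Pi$ be the law of the point process of the observations in $I$, and let $\Pi_a$ be the law of a Poisson process on $I$ with intensity $(1+a)nf$. For every $M\ge1$ there are weights $\gamma_0,\dots,\gamma_{M-1}$, bounded in $n$, such that with $a_i=i/\sqrt n$,*
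$$
\sum_i\gamma_ia_i^j=\beta_j\quad(0\le j<M),\qquad\Big\|\Pi-\sum_i\gamma_i\Pi_{a_i}\Big\|_{TV}\le C_M\pi^{M/2}. \tag{3.1}
$$

**Proof:** The equations form a fixed Vandermonde system with bounded right hand sides $n^{j/2}\beta_j$. Let $S$ be the number of points and write
$$
\Lambda(a)=d\Pi_a/d\Pi_0=(1+a)^Se^{-an\pi}=\sum_{j\ge0}a^jH_j(S).
$$
Since $E_0\Lambda(a)\Lambda(a')=e^{aa'n\pi}$, the polynomials $H_j$ are orthogonal under $\Pi_0$, with squared norms $(n\pi)^j/j!$. They form a basis for the square integrable functions of $S$, and $d\Pi/d\Pi_0$ is such a function. Under $\Pi$ the mean of $\Lambda(a)$ is $(1+a\pi)^ne^{-an\pi}$. Hence $d\Pi/d\Pi_0=\sum\beta_jH_j(S)$.

For complex $y$ we have $|(1+y)e^{-y}|\le e^{|y|^2/2}$. Cauchy's estimate on the circle of radius $\sqrt{nj}$ gives $|\beta_j|\le j!\,(e/(nj))^{j/2}$, so that $\beta_j^2(n\pi)^j/j!\le(e\pi)^j$. In the density of $\Pi-\sum\gamma_i\Pi_{a_i}$ the terms with $j<M$ cancel. The remaining terms have $L_2(\Pi_0)$-norm $O(\pi^{M/2})$. ■

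## 4 Expansion for the location of the maximum

Let $r(y)=\sum r_iy^i$ be a polynomial with $r_0=1$ and $r_1=-2$. All bounds in this section are uniform over such polynomials with bounded degree and coefficients. Let $\psi$ be smooth, odd and nondecreasing, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Let $N$ be a Poisson process on $\mathbb R$ with intensity
$$
\lambda(s)=\varepsilon^{-2}r\big(\varepsilon\ell\psi(s/\ell)\big).
$$
This equals $\varepsilon^{-2}r(\varepsilon s)$ on $[-\ell,\ell]$, and (A) holds. Let $U=U(\varepsilon,r)$ be the location of the maximum of $X$. It is almost surely unique, because a tie requires two points at a distance in $\varepsilon^2\mathbb N$. By Lemma 2.1, using part 1 with $u=\pm\ell/2$ when $d>\ell$,
$$
P(|U|\ge d)\le2\exp\{-d\min(d,\ell)^2/64\},\qquad d\ge2. \tag{4.1}
$$

For $8\le L\le\ell$, let $U_L$ be the location of the maximum on $[-L,L]$. Let $\mathcal S_L$ consist of the smooth functions $u(s,x)$ on $(-\infty,L]\times[0,\infty)$ that vanish for $s\le-L$ and for which all norms
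$$
\|u\|_m=\max_{i+j\le m}\sup\,(1+x)^m|\partial_s^i\partial^ju|
$$
are finite. Here and below $\partial=\partial/\partial x$. Define
$$
\mathcal Lu(s,x)=\partial_su(s,x)+\varepsilon^{-1}\partial u(s,x)-\lambda(s)\{u(s,x+\varepsilon)-u(s,x)\}.
$$
Fix a smooth nondecreasing function $\omega$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The next lemma expresses the law of $U_L$ through two approximate solutions of the same equation $\mathcal Lu=0$.

**Lemma 4.1** *Let $p,q\in\mathcal S_L$ with $q(s,0)=\omega(s+L)$, and let $\chi$ be bounded and zero outside $[-L/2,L/2]$. Then*
$$
\begin{aligned}
\Big|E\chi(U_L)-\int_0^\infty p(L,x)\,dx\Big|\le{}&\iint|\mathcal Lp|+\frac1\varepsilon\int_{-L}^L\big|p(s,0)-\varepsilon\lambda(s)\chi(s)\{1-q(s,\varepsilon)\}\big|\,ds\\
&+CL\varepsilon^{-2}\sup|\chi|\,\big(L\sup|\mathcal Lq|+e^{-cL^3}\big).
\end{aligned}
$$

**Proof:** Put
$$
h^-(s)=P\Big\{\max_{[-L,s]}X<X(s)+\varepsilon\Big\},\qquad h^+(s)=P\Big\{\max_{[s,L]}X=X(s)\Big\}.
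$$
An interior maximum lies at a point of $N$. Mecke's formula and independence of increments therefore give
$$
E\chi(U_L)=\int\chi(s)\lambda(s)h^-(s)h^+(s)\,ds. \tag{4.2}
$$
For given $(s,x)$ consider $Y(v)=x+X(s)-X(s-v)$, $v\ge0$. This process decreases at speed $1/\varepsilon$ and jumps upwards by $\varepsilon$ at rate $\lambda(s-v)$. Let $\sigma$ be the first $v$ for which $Y(v)=0$ or $s-v=-L$. There is no overshoot, so for $u\in\mathcal S_L$ Dynkin's formula reads
$$
u(s,x)=Eu(s-\sigma,0)+E\int_0^\sigma\mathcal Lu(s-v,Y(v))\,dv. \tag{4.3}
$$

First take $u=q$, $x=\varepsilon$ and $|s|\le L/2$. Then $P\{Y(\sigma)=0\}=1-h^-(s)$. If $Y(\sigma)=0$ and $s-\sigma\le-L+1$, then $X(s-\sigma)\ge X(-L/2)$. By part 1 of Lemma 2.1 this has probability at most $e^{-cL^3}$. Hence
$$
|h^-(s)-1+q(s,\varepsilon)|\le2L\sup|\mathcal Lq|+e^{-cL^3}. \tag{4.4}
$$

Next take $u=p$ and $s=L$, and integrate (4.3) over $x>0$. For each path and each $v$, the variable $Y(v)$ is a translate of $x$. The last term therefore contributes at most $\iint|\mathcal Lp|$ in absolute value. In the other term, $x\mapsto L-\sigma$ is the inverse of the function $s\mapsto\max_{[s,L]}X-X(L)$. This function is continuous and piecewise linear, with derivative $-\varepsilon^{-1}1\{\max_{[s,L]}X=X(s)\}$. It follows that
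$$
\Big|\int_0^\infty p(L,x)\,dx-\frac1\varepsilon\int_{-L}^Lp(s,0)h^+(s)\,ds\Big|\le\iint|\mathcal Lp|.
$$
Together with (4.2), (4.4) and $h^+\le1$, this proves the lemma. ■

We construct $p$ and $q$ term by term, as in the error expansions for numerical schemes of STRANG (1964) and TALAY AND TUBARO (1990). Taylor's formula gives $\mathcal L=\mathcal L_0-\sum_{j\ge1}\varepsilon^j\mathcal A_j$, where
$$
\mathcal L_0=\partial_s-\tfrac12\partial^2+2s\partial,\qquad\mathcal A_j=\sum_{i+m=j+2,\ m\ge1}\frac{r_is^i}{m!}\,\partial^m. \tag{4.5}
$$
The shift $x\mapsto x+\varepsilon$ preserves the half-line. Hence omitting the terms with $j\ge M$ changes $\mathcal Lu$ by at most $C\varepsilon^ML^K\|u\|_K(1+x)^{-2}$.

**Lemma 4.2** *Let $G\in\mathcal S_L$, and let $b$ be smooth on $(-\infty,L]$ and zero for $s\le-L$. There is a unique $u\in\mathcal S_L$ with $\mathcal L_0u=G$ and $u(s,0)=b(s)$. For every $m$ there are $C$ and $K$, independent of $L$, such that*
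$$\|u\|_m\le CL^K\big(\|G\|_K+\|b\|_{C^K}\big).$$

**Proof:** All compatibility conditions hold at $s=-L$, so there is a unique bounded solution, smooth up to the boundary (LADYŽENSKAJA, SOLONNIKOV AND URAL'CEVA (1968), Chapter IV). It satisfies (4.3) with $\mathcal Lu$ replaced by $G$ and with
$$
Y(v)=x+(s-v)^2-s^2+W(v). \tag{4.6}
$$
For $v\le\sigma$ we have $1+x\le(1+Y(v))(1+\Delta)$, where $\Delta=L^2+\max_{[0,2L]}|W|$. Hence
$$
(1+x)^m|u(s,x)|\le E(1+\Delta)^m\,\big(\sup|b|+2L\|G\|_m\big).
$$
For the derivatives we use the local interior and boundary Schauder estimates from the same chapter. They bound any derivative of $u$ at a point by the suprema of $u$ and of finitely many derivatives of $G$ and $b$ on a backward cylinder at that point. Take cylinders of width $1/L$ and duration $1/L^2$. After rescaling to unit size, the coefficients of $\mathcal L_0$ and their derivatives are bounded uniformly in $L$. Each derivative therefore costs only a power of $L$. ■

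For smooth $\chi$, put $\chi_L(s)=\chi(s)\omega(L/2-s)\omega(L/2+s)$ and
$$|\chi|_K=\max_{i\le K}\sup_se^{-|s|}|\chi^{(i)}(s)|.$$
Define $q_j\in\mathcal S_L$ recursively by
$$
\mathcal L_0q_j=\sum_{i=1}^j\mathcal A_iq_{j-i},\qquad q_0(s,0)=\omega(s+L),\qquad q_j(s,0)=0\quad(j\ge1).
$$
For $|s|\le L/2$ we have $q_0(s,0)=1$, so Taylor expansion at $x=0$ defines functions $e_j$ through the formal identity
$$
\varepsilon^{-1}r(\varepsilon s)\Big\{1-\sum_{j\ge0}\varepsilon^jq_j(s,\varepsilon)\Big\}=\sum_{j\ge0}\varepsilon^je_j(s). \tag{4.7}
$$
Finally, define $p_j\in\mathcal S_L$ and $A_j^L(\chi)$ by
$$
\mathcal L_0p_j=\sum_{i=1}^j\mathcal A_ip_{j-i},\qquad p_j(s,0)=\chi_L(s)e_j(s),\qquad A_j^L(\chi)=\int_0^\infty p_j(L,x)\,dx.
$$
None of these depends on $\varepsilon$. The number $A_j^L(\chi)$ is linear in $\chi$, and it is a polynomial in $r_2,\dots,r_{j+1}$ of degree bounded independently of $L$.

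We will twice use the following consequence of Lagrange interpolation:
$$
\text{if }\Big|\sum_{j<M}d_j\varepsilon^j\Big|\le D\text{ for }\varepsilon=\varepsilon_0,2\varepsilon_0,\dots,M\varepsilon_0,\text{ then }|d_j|\le C_MD\varepsilon_0^{-j}. \tag{4.8}
$$

**Lemma 4.3** *If all norms $|\chi|_K$ are finite, then $A_j^L(\chi)$ has a limit $A_j(\chi)$ as $L\to\infty$ through the integers. For every $M$ there are $C$ and $K$ such that*
$$
\Big|E\chi(U)-\sum_{j<M}\varepsilon^jA_j(\chi)\Big|\le C\varepsilon^M|\chi|_K.
$$

**Proof:** By (4.1), $|E\chi(U)-E\chi_L(U_L)|\le Ce^{-cL^3}|\chi|_0$. Apply Lemma 4.1 to $\chi_L$, with $q=\sum_{j\le M+2}\varepsilon^jq_j$ and $p=\sum_{j\le M+2}\varepsilon^jp_j$. By Lemma 4.2, (4.5) and (4.7), we find for $8\le L\le\ell$ that
$$
\Big|E\chi(U)-\sum_{j<M}\varepsilon^jA_j^L(\chi)\Big|\le Ce^{CL}\big(\varepsilon^M+\varepsilon^{-2}e^{-cL^3}\big)|\chi|_K. \tag{4.9}
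$$
For large $L$, compare (4.9) for $L$ and $L+1$ at the first $M$ multiples of $\varepsilon_0=e^{-L^2}$. The term $E\chi(U)$ cancels, and (4.8) gives
$$
|A_j^{L+1}(\chi)-A_j^L(\chi)|\le Ce^{CL-L^2}|\chi|_K,\qquad j<M.
$$
So the limits exist, $|A_j(\chi)|\le C|\chi|_K$, and
$$
|A_j(\chi)-A_j^L(\chi)|\le Ce^{-L^2/2}|\chi|_K. \tag{4.10}
$$
Now take $L=\lfloor\ell^{1/3}\rfloor$. Then $e^{-L^2/2}$ is negligible and $e^{CL}=o(1/\varepsilon)$. The lemma follows from (4.9) with $M+1$ in place of $M$. ■

To pass from smooth test functions to densities, we need a substitute for Cramér's condition. We obtain it by differentiating a likelihood ratio, in the spirit of BISMUT (1983).

**Theorem 4.1** *The variable $U$ has a density $f_U$, and there are functions $\phi_j$ such that for every $M$,*
$$
\Big|f_U(s)-\sum_{j<M}\varepsilon^j\phi_j(s;r)\Big|\le C\varepsilon^Me^{-|s|},\qquad s\in\mathbb R.
$$
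*Each $\phi_j$ is a polynomial in $r_2,\dots,r_{j+1}$. Its coefficients are smooth functions of $s$ which, together with all their derivatives, are $O(e^{-|s|})$.*

**Proof:** Let $\xi$ be complex with $|\mathrm{Re}\,\xi|\le1$. Replacing $\lambda$ by $\lambda(\cdot-\theta)$ shifts the law of $U$ by $\theta$. Since $\lambda$ is constant on each side of $[-2\ell,2\ell]$, the shifted process has a density $\Lambda_\theta$ with respect to the original one. We have
$$
e^{\xi\theta}Ee^{\xi U}=Ee^{\xi U}\Lambda_\theta,\qquad E\Lambda_\theta\Lambda_{\theta'}=\exp\int\frac{\{\mu(s-\theta)-\mu(s)\}\{\mu(s-\theta')-\mu(s)\}}{1+\varepsilon\mu(s)}\,ds.
$$
The derivatives of $\mu$ are bounded uniformly in $\varepsilon$ and vanish outside $[-2\ell,2\ell]$. Thus $E\Lambda_\theta\Lambda_{\theta'}$ is smooth, and its derivative $\partial_\theta^m\partial_{\theta'}^m$ at the origin is $O(\ell^m)$. Take $m$th difference quotients at $\theta=0$ in the first identity, apply Cauchy–Schwarz, and let the step tend to zero. As $Ee^{2|U|}\le C$ by (4.1), we obtain
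$$
|Ee^{\xi U}|\le C_m\ell^{m/2}(1+|\xi|)^{-m}\qquad\text{for every }m. \tag{4.11}
$$

Put $\hat\phi_j(\xi)=A_j(e^{\xi\,\cdot})$. By (4.10) this is a locally uniform limit of entire functions on the strip. By Lemma 4.3,
$$
R_M(\xi):=Ee^{\xi U}-\sum_{j<M}\varepsilon^j\hat\phi_j(\xi)=O\big(\varepsilon^M(1+|\xi|)^K\big). \tag{4.12}
$$
For $D>0$ and large $|\xi|$, take $\varepsilon_0=|\xi|^{-D}$. By (4.12), and (4.11) with $m$ large, the sum in (4.12) is $O(\varepsilon_0^M|\xi|^K)$ at the first $M$ multiples of $\varepsilon_0$. Then (4.8) gives $\hat\phi_j(\xi)=O(|\xi|^{K-D})$ for $j<M$. Since $K$ does not depend on $D$, each $\hat\phi_j$ decreases faster than any power in the strip.

Consequently $R_{2M+1}$ satisfies the bound (4.11) as well as (4.12). The geometric mean of these bounds, with $m$ large, is $O(\varepsilon^M(1+|\xi|)^{-2})$. The same estimate then holds for $R_M$. Fourier inversion along the lines $\mathrm{Re}\,\xi=\pm1$ yields the expansion, where by Cauchy's theorem both lines give the same $\phi_j$. It also yields the bounds on the derivatives of $\phi_j$. The polynomial dependence on $r$ is inherited from $A_j^L$, and the coefficients are linear combinations of the $\phi_j(\cdot\,;r)$ for finitely many $r$. ■

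## 5 The first two terms

Let $h(s,x)=P\{Z(v)-Z(s)<x\text{ for all }v\ge s\}$. We use the following result of GROENEBOOM (1989), see also GROENEBOOM AND WELLNER (2001): with $g$ as in (1.2),
$$
\partial h(s,0)=\kappa(s):=e^{2s^3/3}g(s). \tag{5.1}
$$
Write $\bar\kappa(s)=\kappa(-s)$, so that $\phi=\frac12\kappa\bar\kappa$. Let $\Phi_j(s;r)=\int_{-\infty}^s\phi_j(y;r)\,dy$.

**Lemma 5.1** *Write $r_2=2\rho$, $\nu=(2-\rho)/12$ and $\alpha=2(\rho-1)/3$. Then $\phi_0=\phi$ and*
$$
\Phi_1(s;r)=\nu\{w(s)+4s^2\phi(s)\}-\frac\rho3s^2\phi(s)+\alpha\int_s^\infty y\phi(y)\,dy.
$$

**Proof:** Fix a smooth $\chi$ with compact support. By Lemma 4.3 and Theorem 4.1, $\int\chi\phi_j=\lim_LA_j^L(\chi)$. We compute these limits for $j=0,1$.

By the representation in the proof of Lemma 4.2, $q_0(s,x)\to1-h(-s,x)$ boundedly as $L\to\infty$. By the local estimates, all derivatives converge uniformly on compact sets, up to the boundary. In particular $e_0=-\partial q_0(\cdot,0)\to\bar\kappa$, and $\partial_sh+\frac12\partial^2h+2s\partial h=0$ with $h(s,0)=0$.

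Suppose that $u\in\mathcal S_L$ solves $\mathcal L_0u=0$ with boundary values $b$. Integration by parts and (5.1) give $\frac d{ds}\int_0^\infty uh\,dx=\frac12b\kappa$. Moreover $|u|\le\sup|b|$. Also $1-h(L,x)\le e^{-4Lx}$, because the drift of $Z$ beyond $L$ is at most $-2L$. Therefore
$$
\int_0^\infty u(L,x)\,dx=\frac12\int_{-L}^Lb\kappa+O\big(L^{-1}\sup|b|\big). \tag{5.2}
$$
Taking $u=p_0$ shows that $\phi_0=\frac12\kappa\bar\kappa=\phi$.

The equation for the next term can be solved explicitly. If $\mathcal L_0u=0$, then
$$
\mathcal L_0(\partial_s^2u)=-4\partial\partial_su,\qquad\mathcal L_0(s^2\partial_su)=2s\partial_su-2s^2\partial u,\qquad\mathcal L_0(x\partial^2u)=2s\partial^2u-\partial^3u.
$$
Define
$$
Bu=-\nu\,\partial_s^2u-\frac\rho3s^2\partial_su-\frac\alpha4x\,\partial^2u.
$$
Substituting $\partial_su=\frac12\partial^2u-2s\partial u$ in the three identities, we find
$$
\mathcal L_0(Bu)=\tfrac16\partial^3u-s\partial^2u+2\rho s^2\partial u=\mathcal A_1u. \tag{5.3}
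$$

By (5.3), $q_1-Bq_0$ solves the homogeneous equation. Its boundary values are $O(L^2)$ and vanish outside $[-L,-L+1]$. For $(s,x)$ in a compact set, the process (4.6) has a zero with $s-v$ in that interval with probability $O(e^{-cL^3})$. Hence $q_1-Bq_0$ and its derivatives tend to zero on compact sets. For $|s|\le L/2$, the equation for $q_0$ gives $\partial^2q_0(s,0)=-4se_0(s)$. It follows from (4.7) that
$$
e_1=-2se_0-\tfrac12\partial^2q_0(s,0)-\partial q_1(s,0)=-\partial q_1(s,0)\longrightarrow-\nu\bar\kappa''-\frac\rho3s^2\bar\kappa'-\alpha s\bar\kappa. \tag{5.4}
$$

Likewise, $p_1-Bp_0$ solves the homogeneous equation. For large $L$ its boundary values are
$$
\chi e_1+\nu(\chi e_0)''+\frac\rho3s^2(\chi e_0)'. \tag{5.5}
$$
The term $Bp_0$ does not contribute to the limit of $A_1^L(\chi)$. Indeed, $\partial_sp_0$ and $\partial_s^2p_0$ are $x$-derivatives, and $\int_0^\infty x\partial^2p_0\,dx=p_0(s,0)$. So $\int_0^\infty Bp_0(L,x)\,dx$ is a combination of $p_0$ and its derivatives at $(L,0)$, with coefficients polynomial in $L$. Started within distance one of $(L,0)$, the process (4.6) stays positive until $s-v$ reaches the support of $\chi$ with probability $O(e^{-cL^3})$. By the local estimates, the combination tends to zero.

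Apply (5.2) to the boundary values (5.5), integrate by parts, and insert (5.4). This gives
$$
\phi_1=\frac\nu2(\bar\kappa\kappa''-\kappa\bar\kappa'')-\frac\rho3(s^2\phi)'-\alpha s\phi.
$$
Since $\frac12(\bar\kappa\kappa'-\kappa\bar\kappa')=w+4s^2\phi$, integration proves the lemma. ■

## 6 Edgeworth expansion

We state the result uniformly in $f$, so that it also applies to the bootstrap.

**Theorem 6.1** *Fix $t>0$, an integer $k\ge1$ and $\eta_0>0$. Let $\mathcal H$ be a compact set of polynomials $H$ of degree at most $k+1$ with $H(0)>0>H'(0)$. There are Schwartz functions $Q_j$, depending only on $H(0),\dots,H^{(j+1)}(0)$, and a constant $C$ with the following property. If $n^{-1/4}<t$, $H\in\mathcal H$, $0\le\eta\le\eta_0$, and $f$ is a decreasing density with*
$$
|f(t+s)-H(s)|\le\eta|s|^{k+1}\qquad\text{for }|s|\le n^{-1/4}, \tag{6.1}
$$
*then, with the supremum taken over all Borel sets,*
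$$
\sup_B\Big|P(T_n\in B)-\int_B\Big\{\phi(z)+\sum_{j=1}^kn^{-j/3}Q_j'(z)\Big\}dz\Big|\le C\big(\eta n^{-k/3}+n^{-(k+1)/3}\big).
$$
*The function $Q_1$ is given by (1.4), with $\rho=H(0)H''(0)/H'(0)^2$. In particular, for a fixed $f$ with $f(t+s)=H(s)+o(|s|^{k+1})$, the remainder is $o(n^{-k/3})$.*

**Proof:** It suffices to consider large $n$. Let $\varepsilon=c_1n^{-1/3}$ and $\delta=c_2n^{-1/3}$, so that $n\delta f(t)=\varepsilon^{-2}$. Take $N(s)=n\{F_n(t+\delta s)-F_n(t)\}$ in (2.1), with $J=[-t/\delta,\infty)$. Then $T_n=T(J)$. The polynomial $r(y)=H(\delta y/\varepsilon)/H(0)$ has $r_0=1$, $r_1=-2$ and $r_2=2\rho$.

*Reduction to Poisson processes.* By (6.1) and monotonicity of $f$, the Poisson process with the same mean as $N$ satisfies (A). Conditioning it to have $n$ points multiplies probabilities by at most $e\sqrt n$. By Lemma 2.1 we may therefore replace $T_n$ by $T=T([-\ell,\ell])$, with negligible error.

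Apply Lemma 3.1 to $I=[t-\delta\ell,t+\delta\ell]$, with so many weights that the error is $O(\varepsilon^{k+1})$. Then apply Lemma 2.2 to each $\Pi_{a_i}$. At a total cost $O(\eta\varepsilon^k+\varepsilon^{k+1})$, the law of $T_n$ is replaced by $\sum\gamma_iP_{a_i}(T\in\cdot)$. Here, under $P_a$, the process $N$ is Poisson on $[-\ell,\ell]$ with intensity $\varepsilon^{-2}(1+a)r(\varepsilon s)$. Write $a=2\varepsilon v$, so that $v=O(n^{-1/6})$.

*Distribution functions under $P_a$.* Let $|z|\le\ell/2$. Up to a null set, $T\le z$ if and only if the maximum of $X_z$ lies to the left of zero. Let $y$ be the solution near zero of $(1+a)r(y)=1+2\varepsilon z$, and put
$$
b=\frac{2r(y)}{|r'(y)|},\qquad\tilde\varepsilon=\frac{\varepsilon}{\{b(1+2\varepsilon z)\}^{1/3}},\qquad\theta=\frac{b\tilde\varepsilon}\varepsilon,\qquad\tilde r(x)=\frac{r(y+bx)}{r(y)}.
$$
In the variable $\tilde s$ defined by $s=y/\varepsilon+\theta\tilde s$, the intensity is $\tilde\varepsilon^{-2}\tilde r(\tilde\varepsilon\tilde s)$. Up to an additive constant, $X_z$ is a positive multiple of $\tilde\varepsilon N-\tilde s/\tilde\varepsilon$. On $|\tilde s|\le\ell/3$ this is the model of Section 4. In both models the maximum lies in that interval except with negligible probability, by Lemma 2.1. Theorem 4.1 gives, for every $M$,
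$$
P_a(T\le z)=\sum_{j<M}\tilde\varepsilon^j\,\Phi_j\Big(-\frac y{\varepsilon\theta};\tilde r\Big)+O(\varepsilon^M).
$$
The ratio $\tilde\varepsilon/\varepsilon$ and the coefficients of $\tilde r$ are smooth functions of $(\varepsilon z,\varepsilon v)$. The argument $-y/(\varepsilon\theta)$ is $z-v$ times such a function, which equals one at the origin. Taylor's formula in $\varepsilon$ therefore yields
$$
P_a(T\le z)=\Phi(z-v)+\sum_{1\le j<M}\varepsilon^jG_j(z-v,v)+O(\varepsilon^M\ell^K). \tag{6.2}
$$
Each $G_j(x,v)$ depends on $r$ only through $r_2,\dots,r_{j+1}$. It is a finite sum of monomials in $(x,v)$ times functions of $x$ which, with all their derivatives, are $O(e^{-|x|})$. Here we use that $\int\phi_j=0$ for $j\ge1$, since $\int f_U=1$.

For $v=0$ and fixed $z$ we have $y=-\varepsilon z+\rho\varepsilon^2z^2+O(\varepsilon^3)$ and $\theta=1+\frac23(1-2\rho)\varepsilon z+O(\varepsilon^2)$. Hence $-y/(\varepsilon\theta)=z-4\nu\varepsilon z^2+O(\varepsilon^2)$, and by Lemma 5.1,
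$$
G_1(z,0)=\nu w(z)-\frac\rho3z^2\phi(z)+\alpha\int_z^\infty y\phi(y)\,dy. \tag{6.3}
$$

*Total variation under $P_a$.* Let $S=\log(1+2\varepsilon T)$, and note that $\varepsilon^{-2}e^S$ is the slope at zero of the concave majorant of $N$. For $0\le\tau\le\varepsilon$, consider the process $N(e^\tau s)$ on $|s|\le\ell/2$. It is Poisson, and its intensity is within $\varepsilon^{-3}\tau$ of that of $N$ in $L_1$. The dilation multiplies slopes by $e^\tau$. By part 3 of Lemma 2.1, the laws of $S$ and $S+\tau$ are therefore within $2\varepsilon^{-3}\tau$ in total variation, up to a negligible term.

Average over $\tau\in[0,\varepsilon^m]$. The law of $S$ is then within $O(\varepsilon^{m-3})$ of the measure with density
$$x\mapsto\varepsilon^{-m}P_a(x-\varepsilon^m<S\le x).$$
Use (6.2) with $M=2m+1$. As a function of $x=\log(1+2\varepsilon z)$, the expansion has second derivative $O(\varepsilon^{-2})$. On the range $|z|\le\ell/3$, the above density thus differs from the derivative of the expansion by $O(\varepsilon^{m-2})$. Outside this range both have negligible mass. Since $m$ is arbitrary, (6.2) holds for the corresponding measures in total variation, with remainder $O(\varepsilon^M)$.

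*Removing the Poisson mixture.* Expand the densities in (6.2) in powers of $v$, which is legitimate in $L_1(dz)$. Terms of degree at least $2k+2$ are $O(\varepsilon^{k+1})$. By (3.1), summation with the weights $\gamma_i$ replaces each remaining power $v^m$ by $\beta_m/(2\varepsilon)^m$. This is a polynomial in $n^{-1/3}$, and it is $O(n^{-2/3})$ for $m\ge3$. Collecting powers of $n^{-1/3}$ defines the $Q_j$ and proves the bound. The term of order $n^{-1/3}$ in the distribution function is
$$
\varepsilon G_1(z,0)+\frac{\beta_2}{8\varepsilon^2}\,\phi'(z),
$$
which by (6.3) equals $n^{-1/3}Q_1(z)$ with $Q_1$ as in (1.4). ■

The first consequence concerns intervals based on the limit distribution with the true scale constant. Symmetric intervals of this kind are conservative for large $n$, and the leading excess coverage does not depend on $f''(t)$.

**Corollary 6.1** *Let $f$ be a decreasing density with a Taylor expansion of order two at $t>0$, and let $f(t)>0>f'(t)$. Then*
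$$n^{1/3}\sup_z|P(T_n\le z)-\Phi(z)|\to\sup|Q_1|>0.$$
*Moreover, for every $z>0$ we have $\phi'(z)<0$ and*
$$
P(|T_n|\le z)=2\Phi(z)-1+\frac{|\phi'(z)|}{4c_1^2}\,n^{-1/3}+o(n^{-1/3}).
$$

**Proof:** The expression in braces in (1.4) is even, whereas $\phi'$ is odd. The density $\phi$ is real analytic by (1.2), and log-concave by BALABDAOUI AND WELLNER (2014). If $\phi'(z)\ge0$ for some $z>0$, it would be constant on $[0,z]$, which is impossible. Both statements now follow from Theorem 6.1 with $k=1$. ■

The second consequence is that a smoothed bootstrap reproduces the correction.

**Corollary 6.2** *Let $f$ be a decreasing density with $f(t+s)=H(s)+O(|s|^3)$, where $t>0$ and $H$ is a polynomial of degree at most two with $H(0)>0>H'(0)$. Let $H_n$ be a quadratic polynomial computed from the data, with $\Delta_i=|H_n^{(i)}(0)-H^{(i)}(0)|\to0$ in probability for $i=0,1,2$. Let $\tilde f_n$ be a decreasing density such that, with probability tending to one, $\tilde f_n(t+s)=H_n(s)$ for $|s|\le n^{-1/4}$. Let $\hat f_n^*$ be the Grenander estimator of a sample of size $n$ from $\tilde f_n$. Then the total variation distance between the conditional law of $\hat f_n^*(t)-\tilde f_n(t)$ and the law of $\hat f_n(t)-f(t)$ is*
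$$
O_p\big(\Delta_0+\Delta_1+n^{-1/3}\Delta_2+n^{-2/3}\big).
$$

**Proof:** Apply Theorem 6.1 with $k=2$ to $f$ and to $\tilde f_n$. After multiplication of the variables by $n^{1/3}$, each law is within $O(n^{-2/3})$ of the rescaled density $\phi+n^{-1/3}Q_1'$ for its own parameters. By (1.4), this density is locally Lipschitz in $L_1$ as a function of $H(0)$, $H'(0)$ and $n^{-1/3}H''(0)$. ■

If $f$ has five continuous derivatives near $t$, higher order kernel estimators with bandwidth $n^{-1/11}$ give $\Delta_0+\Delta_1=O_p(n^{-4/11})$ and $\Delta_2=O_p(n^{-3/11})$. Since $tf(t)<1$, the fitted quadratic extends to a decreasing density with probability tending to one. The bootstrap error is then $O_p(n^{-4/11})$. By Corollary 6.1, this is of smaller order than the error of Chernoff's approximation, even when the latter uses the true values of $f(t)$ and $f'(t)$.
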